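# Balanced Cohorts in Private Sequential Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Khalili, Zhang and Abroshan showed that a position can be filled from a stream of applicants with perfect Equal Selection (ES) while sensitive attributes remain differentially private. ES only constrains averages. When their rule is repeated for $m$ positions, the number of hires from each group fluctuates by order $\sqrt m$, and an exact quota would violate privacy. We ask how balanced the cohort that is actually hired can be. Under local privacy, we determine the smallest variance of the group count to within $1/4$, and it is linear in $m$. If a trusted curator holds the attributes and all decisions are public, the smallest variance stays bounded at every privacy level above the threshold for ES. We characterize, up to the boundary, all cohort distributions that a private sequential procedure can produce, and we identify one distribution of the count that is optimal for every convex loss. We then construct a procedure that satisfies perfect ES at every position and asymptotically attains both the smallest variance and the shortest expected waiting time, with the exact constants.

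## 1 Introduction

An organization that hires on a rolling basis may want a diverse cohort, while its applicants may want their group membership kept confidential. Khalili, Zhang and Abroshan [1] study this situation with a pre-trained model and irrevocable decisions. Their fairness notion, *Equal Selection* (ES), asks that a position be equally likely to go to a qualified member of either group. They show that ES can hold exactly when attributes are reported through randomized response. Their analysis covers one position, and they propose repeating the rule when there are $m$.

Repetition makes the composition of the cohort binomial. With 100 positions and a target of 50 per group, the standard deviation is 5. A quota would remove this fluctuation, but anyone who knew the groups of 99 hires would then know the group of the last one. This leads to our question.

> *How close to a quota can private sequential selection come, and how much longer must the decision maker wait?*

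The answer depends on who is trusted. In the *local* model of [1], nobody sees the true attributes. In the *curator* model, a trusted party sees them and makes the decisions, and the entire sequence of acceptances and rejections must be $\epsilon$-differentially private. Let $N$ be the number of hires from one group, and let $\lambda\ge 0$ be the log-ratio of the two groups' shares among qualified, eligible applicants. Our results for $\epsilon>\lambda$ are the following.

1. Under local privacy, the least variance of $N$ is $v_{\rm loc}\,m$ up to an additive $1/4$, for an explicit $v_{\rm loc}>0$ (Theorem 1).

2. With a curator, the cohort's log-density with respect to i.i.d. sampling must be $\epsilon$-Lipschitz. Conversely, every distribution with a smaller Lipschitz constant is produced exactly by a private sequential procedure (Theorem 2).

3. For each $m$, one distribution of $N$ is optimal for all convex losses. Its variance does not grow with $m$. Up to an explicit rounding term in $[0,1/4]$, it converges to
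$$\frac1{4\sinh^2\frac{\epsilon-\lambda}2}+\frac1{4\sinh^2\frac{\epsilon+\lambda}2}$$
(Theorem 3).

4. This balance is asymptotically free in time. It can be reached after examining $1+o(1)$ times as many applicants as the fastest private ES procedure needs with no balance requirement (Theorem 4).

**Related work.** The closest works control a selection in expectation. Besides [1], Khalili *et al.* [2] use the exponential mechanism to select from a batch under an equal opportunity constraint. Deng *et al.* [3] filter applicants through a proxy with controlled disclosure so that the cohort is balanced on average. Azize *et al.* [4] study the value of a single selection under local privacy. We are not aware of earlier work that determines the optimal fluctuation of a privately selected cohort.

Our results have counterparts for the *release* of a count. Ghosh *et al.* [5] show that two-sided geometric noise is universally optimal for that task. In our problem the noise is part of the cohort itself, and the optimal distribution is asymmetric when $\lambda>0$. The conditional independence argument behind Theorem 1 is familiar from lower bounds for distributed sums [6]. The necessity half of Theorem 2 follows the observation of McGregor *et al.* [7] that, given a private transcript, each input remains unpredictable from the others. Theorem 3 uses the crossing criterion of Karlin and Novikoff [8].

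Our main work is in the constructions. Steering a sequence toward balance goes back to Efron's biased coin [9]. However, if acceptance rates depend on earlier hires, long runs of rejections reveal those hires' attributes. Awan and Rao [10] analyze this kind of leak for the running time of a rejection sampler. One could steer with a private running counter [11], but counters that are accurate at all times necessarily have error growing with the horizon [12, 13]. We use a few Laplace counts [14] for coarse steering, followed by a selection rule whose timing reveals almost nothing.

Section 2 sets up the problem. Sections 3 and 4 treat the local and curator models, and Section 5 evaluates the formulas in an example. All proofs are in the appendix.

## 2 Model

As in [1], applicants are i.i.d. triples $(X_i,A_i,Y_i)$ with a known distribution. Here $X_i$ is a feature vector, $A_i\in\{0,1\}$ is the sensitive attribute, and $Y_i\in\{0,1\}$ is the hidden qualification state.

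**Pre-trained model.** A classifier $R=r(X)\in\{0,1\}$, for example a thresholded score, decides who is eligible. The choice among eligible applicants uses only their attributes and independent randomness. We therefore delete the applicants with $R=0$ and renumber the rest. Put
$$\mu(a)=\Pr\{A=a\mid R=1\},\qquad p=\mu(1),\qquad q_a=\Pr\{Y=1\mid A=a,R=1\},$$
and assume that all these numbers are positive.

**Selection procedure.** A procedure irrevocably accepts or rejects applicant $i$ using $A_1,\dots,A_i$, and stops after $m$ acceptances. It must stop almost surely on the i.i.d. stream. Let $T=(T_1<\dots<T_m)$ be the selected indices. The *cohort* is $C=(A_{T_1},\dots,A_{T_m})$, the *count* is $N=\sum_jC_j$, and the *waiting time* is $T_m$. For a fixed attribute sequence $\mathbf a$, write $L_t(\mathbf a)=\Pr\{T=t\mid\mathbf a\}$.

**Fairness metric.** We require perfect ES at every position, that is,
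$$\Pr\{C_j=0,Y_{T_j}=1\}=\Pr\{C_j=1,Y_{T_j}=1\},\qquad j=1,\dots,m.$$
The decisions are independent of the qualification states given the attributes, so ES is equivalent to
$$\Pr\{C_j=1\}=\pi:=\frac{q_0}{q_0+q_1},\qquad j=1,\dots,m. \tag{1}$$
All ES procedures thus have $\mathbb EN=\pi m$ and the same accuracy, $2q_0q_1/(q_0+q_1)$. Define
$$\omega_1=\frac{\pi}{p},\qquad \omega_0=\frac{1-\pi}{1-p},\qquad \lambda=\ln\frac{\omega_1}{\omega_0}=\ln\frac{\Pr\{R=1,A=0,Y=1\}}{\Pr\{R=1,A=1,Y=1\}},$$
and name the groups so that $\lambda\ge0$.

**Privacy metric.** Two sequences are *neighbors* if they differ in one entry.

**Definition 1.** A procedure is *$\epsilon$-private* if replacing $\mathbf a$ by a neighbor changes the probability of every finite initial sequence of decisions by a factor of at most $e^\epsilon$.

This is a worst-case requirement, and it protects rejected applicants too. It implies
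$$L_t(\mathbf a)\le e^\epsilon L_t(\mathbf a')\quad\text{for all }t\text{ and all neighbors }\mathbf a,\mathbf a'. \tag{2}$$
It is equivalent to (2) for procedures that stop almost surely on every input, as all our constructions do.

In the local model the decision maker sees only randomized messages. We allow repeated and adaptive questions over countable alphabets. A finite history $h$ of questions, messages and decisions then has probability $g_0(h)\prod_i g_i(h,a_i)$, where $g_i$ collects the probabilities of applicant $i$'s messages.

**Definition 2.** Such a procedure is *locally $\epsilon$-private* if $g_i(h,a)\le e^\epsilon g_i(h,a')$ for all $i,h,a,a'$.

Unless stated otherwise, we assume $\epsilon>\lambda$. The other cases are settled after Theorem 2. With
$$\pi_\pm=\frac{pe^{\pm\epsilon}}{1-p+pe^{\pm\epsilon}},$$
this assumption says that $\pi_-<\pi<\pi_+$.

## 3 Balanced Selection Using Locally Private Reports

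Repeating any one-position ES rule gives $\operatorname{Var}N=m\pi(1-\pi)$. A quota on the *reported* attributes does better. The next theorem shows that no local procedure improves on such a quota by more than $1/4$.

**Theorem 1.** *Let $v_{\rm loc}=\pi(1-\pi)-(\pi_+-\pi)(\pi-\pi_-)$. Then $v_{\rm loc}>0$, and every locally $\epsilon$-private ES procedure has $\operatorname{Var}N\ge v_{\rm loc}\,m$. A procedure based on randomized response satisfies ES with $\operatorname{Var}N\le v_{\rm loc}\,m+\frac14$.*

Fluctuations of order $\sqrt m$ are therefore unavoidable in the local model, for every finite $\epsilon$.

## 4 Balanced Selection Using a Trusted Curator

### 4.1 Attainable cohorts

Theorem 2 and Lemma 1 hold for attributes in any finite set $\mathcal A$ on which $\mu$ is positive. A *density* is a function $f:\mathcal A^m\to(0,\infty)$ with mean one under the product measure $\mu^m$. Let $\operatorname{Lip}(f)$ be the maximum of $\ln\big(f(c)/f(c')\big)$ over neighbors $c,c'$.

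**Theorem 2.**

1. *The cohort of every $\epsilon$-private procedure has distribution $f\mu^m$ for a density $f$ with $\operatorname{Lip}(f)\le\epsilon$. This holds even for procedures that see the whole pool before selecting.*
2. *If $\operatorname{Lip}(f)<\epsilon$, then an $\epsilon$-private sequential procedure with bounded waiting time has cohort distribution exactly $f\mu^m$.*

Thus, up to the boundary, irrevocable decisions do not reduce the set of attainable cohorts. Part 2 also avoids the factor of two in the usual guarantee for the exponential mechanism [15].

For two groups, part 1 gives $\Pr\{C_j=1\mid (C_i)_{i\ne j}\}\le\pi_+$. If $\epsilon<\lambda$, then $\pi_+<\pi$ and ES is impossible. If $\epsilon=\lambda$, then ES forces equality in all these bounds, so the hires are independent and $N$ is binomial.

Part 2 follows from the next lemma. Its second inequality will let the target density itself depend on private data.

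**Lemma 1.** *Fix $m$, $W\ge1$ and $\eta>0$. There is an integer $H$, and for each density $f$ with $1/W\le f\le W$ there is a sequential procedure, with the following properties. The procedure stops within $H$ steps on every input, its cohort has distribution $f\mu^m$, and*
$$L^f_t(\mathbf a)\le e^{\operatorname{Lip}(f)+\eta}\,L^f_t(\mathbf a')\qquad\text{for all neighbors }\mathbf a,\mathbf a', \tag{3}$$
$$L^f_t(\mathbf a)\le e^{\eta}\Big(\max_c\frac{f(c)}{f'(c)}\Big)L^{f'}_t(\mathbf a)\qquad\text{for any two such densities }f,f'. \tag{4}$$

The construction gives each position a window of fixed length. Within a window, applicants are favored according to weights that depend on earlier hires. If nobody is chosen, the last applicant is taken regardless of group. The selection probabilities fade as the window becomes atypical, which makes the probability of this fallback nearly independent of the weights on *every* input. The weights telescope across windows, as in a Doob transform, so each hire's privacy is charged only once.

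### 4.2 Balanced selection without a time constraint

Let $B_{m,p}$ be the binomial probability mass function. For $x\in[0,m]$, define a distribution on $\{0,\dots,m\}$ by
$$P_x(n)\ \propto\ B_{m,p}(n)\,e^{-\epsilon|n-x|}.$$

To describe the limit for large $m$, let $G_u$ be geometric on $\{0,1,\dots\}$ with $\Pr\{G_u=j\}\propto e^{-uj}$. Let $\operatorname{rd}(z)$ be the random rounding of $z$ to an adjacent integer with mean $z$. Its variance is $\psi(z)=\{z\}(1-\{z\})$, where $\{z\}$ is the fractional part. With independent summands, put
$$N^\circ=G_{\epsilon+\lambda}-G_{\epsilon-\lambda}+\operatorname{rd}(\pi m-d),\qquad d=\frac1{e^{\epsilon+\lambda}-1}-\frac1{e^{\epsilon-\lambda}-1}.$$
Then $N^\circ$ has mean $\pi m$ and variance
$$V_m=\frac1{4\sinh^2\frac{\epsilon-\lambda}2}+\frac1{4\sinh^2\frac{\epsilon+\lambda}2}+\psi(\pi m-d). \tag{5}$$

**Theorem 3.** *There is a unique $x\in(0,m)$ for which $P_x$ has mean $\pi m$. Let $N^*\sim P_x$. For every convex $\Phi:\mathbb R\to\mathbb R$,*
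$$\inf\ \mathbb E\,\Phi(N)=\mathbb E\,\Phi(N^*),$$
*where the infimum is over $\epsilon$-private ES procedures. One sequence of sequential procedures approaches it for all $\Phi$, and procedures that see the whole pool cannot do better. As $m\to\infty$,*
$$\operatorname{Var}N^*=V_m+o(1),\qquad d_{\rm TV}(N^*,N^\circ)\to0.$$

In general the infimum is not a minimum, and the strict inequality in Theorem 2 cannot be relaxed.

**Proposition 1.** *If $m=2$ and $p=\pi=\frac12$, no $\epsilon$-private sequential ES procedure has $N$ distributed as $N^*$.*

### 4.3 Balanced selection with the shortest waiting time

The windows of Lemma 1 are long. Our main theorem shows that this is not an inherent cost of balance. Define
$$\tau^*=\frac{e^\epsilon\omega_1-\omega_0}{e^\epsilon-1}.$$

**Theorem 4.** *Every $\epsilon$-private sequential ES procedure has $\mathbb ET_m\ge\tau^*m$. There are $\epsilon$-private sequential procedures, satisfying perfect ES at every position, such that as $m\to\infty$,*
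$$\mathbb ET_m=(1+o(1))\,\tau^*m,\qquad \operatorname{Var}N=V_m+o(1),\qquad d_{\rm TV}(N,N^*)\to0.$$

**Balanced selection algorithm.** The parameters are $\epsilon'\in(\lambda,\epsilon)$, $\tau>\tau^*$, a large integer $\ell\le m/2$, and a pivot $x$ near $\pi m$. Let $\delta=\ell^{-1/8}$, and let $k$ be the largest integer with $2^k\ell\le m$. The algorithm runs stages $s=k,k-1,\dots,1$ and then a final stage. Stage $s$ ends when $2^{s-1}\ell$ positions remain. The number $n_s$ of positions that it fills satisfies $2^{s-1}\ell\le n_s<3\cdot2^{s-1}\ell$.

1. At the start of stage $s$, let $S_s$ be the sum of $C_j-\pi$ over the filled positions. Draw $\hat S_s=S_s+\xi_s$, where $\xi_s$ is Laplace with scale $\sqrt{n_s}$. Let $\Gamma_s$ be $\hat S_s$ clipped to $[-\delta n_s,\delta n_s]$, and set
$$\pi_s=\pi-\frac{\Gamma_s-\mathbb E\Gamma_s}{n_s}.$$
The constants $\mathbb E\Gamma_s$ are computed in advance under the i.i.d. model.

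2. During stage $s$, accept each applicant from group $a$ with probability $\alpha_a$, where
$$\alpha_1=\frac{\pi_s}{\tau p},\qquad\alpha_0=\frac{1-\pi_s}{\tau(1-p)}.$$

3. When $\ell$ positions remain, let $K$ be the number of hires from group 1 so far. Among the integers within $\ell^{3/4}$ of $\pi(m-\ell)$, let $\tilde K$ be the one nearest to $K$. Fill the remaining positions using Lemma 1 with $W=e^{\epsilon'\ell}$, $\eta=1/\ell$ and the density
$$f_y(c)\ \propto\ \exp\Big(-\epsilon'\Big|\sum_{j=1}^{\ell}c_j-y\Big|\Big),\qquad y=x-\tilde K.$$

The exact constant in (5) comes from a cancellation. Moving an early hire from group 0 to group 1 adds about $\lambda$ to the log-likelihood of that person's acceptance. It adds roughly between $-\lambda-\epsilon'$ and $-\lambda+\epsilon'$ to the log-likelihood of the final stage. The total stays within $\pm\epsilon$, although the final stage alone may exceed the privacy budget.

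## 5 Numerical Example

Take $p=1/8$, close to the minority share of the FICO population used in [1], and take $q_0=q_1$. Then $\pi=1/2$ and $\lambda=\ln7\approx1.95$. Table 1 evaluates our formulas for even $m$; it is not a simulation.

*Table 1: Variance of the group count under perfect ES.*

| $\epsilon$ | Repeated rule | Best local procedure (within $1/4$) | Curator (limit) | $\tau^*$ |
|---|---|---|---|---|
| $\ln10\approx2.30$ | $0.25\,m$ | $0.207\,m$ | $8.01$ | $4.38$ |
| $\ln14\approx2.64$ | $0.25\,m$ | $0.168\,m$ | $2.02$ | $4.26$ |
| $\ln28\approx3.33$ | $0.25\,m$ | $0.102\,m$ | $0.67$ | $4.13$ |

At $\epsilon=\ln28$, a curator can keep the standard deviation below one person for arbitrarily large cohorts. Asymptotically this takes $4.13$ eligible applicants per position, while ES without any privacy requires $4$.

**Limitations and societal impact.** 1) Fairness and balance rely on i.i.d. arrivals with a known distribution, although privacy does not. 2) Unlike in [1], our classifier does not take the attribute as an input. Features are used only for eligibility, and the lower bounds need not hold if they are also used as proxies for the attribute. 3) We balance the number of hires; the number of qualified hires also fluctuates with the hidden states. 4) Theorem 4 is asymptotic and concerns two groups, and we have not optimized the length of its final stage. 5) The improvement over local privacy requires someone to hold the true attributes, which may be undesirable or unlawful.

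## A Appendix

### A.1 On the two-sided geometric distribution

For real $y$, let $\phi_y$ be the distribution on $\mathbb Z$ with $\phi_y(n)\propto e^{-\lambda n-\epsilon|n-y|}$, and let $\nu(y)$ be its mean. From the definition,
$$\phi_{y-1}(n)=\phi_y(n+1),\qquad -\lambda-\epsilon\le\ln\frac{\phi_y(n+1)}{\phi_y(n)}\le-\lambda+\epsilon. \tag{6}$$

For integer $y$, $\phi_y$ is the distribution of $y+G_{\epsilon+\lambda}-G_{\epsilon-\lambda}$. If $y=y_0+z$ with $y_0\in\mathbb Z$ and $z\in[0,1]$, then for every integer $n$,
$$e^{-\epsilon|n-y|}=\frac{\sinh(\epsilon(1-z))}{\sinh\epsilon}\,e^{-\epsilon|n-y_0|}+\frac{\sinh(\epsilon z)}{\sinh\epsilon}\,e^{-\epsilon|n-y_0-1|}.$$
So $\phi_y$ is a mixture of $\phi_{y_0}$ and $\phi_{y_0+1}$. Consequently,
$$\phi_y\text{ is the distribution of }G_{\epsilon+\lambda}-G_{\epsilon-\lambda}+\operatorname{rd}(\nu(y)-d),\qquad|\nu(y)-y|\le|d|+1. \tag{7}$$
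Both $\psi(z)$ and the distribution of $\operatorname{rd}(z)$, in total variation, are 1-Lipschitz in $z$. Hence $\phi_y$ differs from the distribution of $N^\circ$ by at most $|\nu(y)-\pi m|$, both in variance and in total variation.

Define
$$Z_\ell(y)=\sum_nB_{\ell,\pi}(n)\phi_y(n),\qquad Q_{\ell,y}(n)=\frac{B_{\ell,\pi}(n)\phi_y(n)}{Z_\ell(y)}.$$
Since $B_{\ell,\pi}(n)=\omega_0^\ell e^{\lambda n}B_{\ell,p}(n)$, we have $Q_{\ell,y}(n)\propto B_{\ell,p}(n)e^{-\epsilon|n-y|}$. In particular, $Q_{m,x}=P_x$.

**Lemma 2.** *As $\ell\to\infty$, uniformly over $|y-\pi\ell|\le2\ell^{3/4}$,*
$$\sum_n\big(1+(n-y)^2\big)\,|Q_{\ell,y}(n)-\phi_y(n)|\to0,\qquad \frac{Z_\ell(y-1)}{Z_\ell(y)}\to1.$$

*Proof.* Write $B=B_{\ell,\pi}$, $y_0=\lfloor y\rfloor$ and $u=\epsilon-\lambda$. The quantity
$$\ln\frac{B(n+1)}{B(n)}=\ln\frac{(\ell-n)\pi}{(n+1)(1-\pi)}$$
is decreasing in $n$, and it is $O(\ell^{-1/4})$ for $|n-\pi\ell|\le3\ell^{3/4}$. Therefore $B(y_0+j)/B(y_0)\to1$ for each fixed $j$, uniformly in $y$. For large $\ell$, this ratio is also at most $e^{u|j|/2}$ for all $j$. Since $\phi_y(y_0+j)=O(e^{-u|j|})$, dominated convergence gives, uniformly in $y$,
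$$\sum_j(1+j^2)\,\phi_y(y_0+j)\,\Big|\frac{B(y_0+j)}{B(y_0)}-1\Big|\to0.$$
Thus $Z_\ell(y)=(1+o(1))B(y_0)$, and the first claim follows. The same argument gives $Z_\ell(y-1)=(1+o(1))B(y_0-1)$, which proves the second. ∎

### A.2 Proofs

**Proof of Theorem 1.** Let $\Lambda(z)=z(1-z)-(\pi_+-z)(z-\pi_-)$. This function is affine, agrees with $z(1-z)$ at $\pi_\pm$, and lies below $z(1-z)$ between them. In particular, $v_{\rm loc}=\Lambda(\pi)>0$.

Condition on the final history $h$, which determines $T$. The prior and the likelihood both factor over applicants. Hence the $C_j$ are conditionally independent, and by Definition 2 their conditional means $z_j$ lie in $[\pi_-,\pi_+]$. By (1), $\mathbb Ez_j=\pi$. Therefore
$$\operatorname{Var}N\ge\mathbb E\operatorname{Var}(N\mid h)=\sum_j\mathbb E[z_j(1-z_j)]\ge\sum_j\mathbb E\Lambda(z_j)=v_{\rm loc}\,m.$$

For the upper bound, let each applicant report the true attribute with probability $e^\epsilon/(1+e^\epsilon)$ and the other value otherwise. An applicant who reports 1 belongs to group 1 with probability $\pi_+$, and one who reports 0 does so with probability $\pi_-$. Put $\beta=(\pi-\pi_-)/(\pi_+-\pi_-)$. Reserve a uniformly random set of $\operatorname{rd}(\beta m)$ positions for report 1 and the others for report 0. Fill each position in turn with the next applicant who gives the required report. Then $\mathbb Ez_j=\pi$ and $z_j\in\{\pi_-,\pi_+\}$, so ES holds and
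$$\operatorname{Var}N=v_{\rm loc}\,m+(\pi_+-\pi_-)^2\psi(\beta m)\le v_{\rm loc}\,m+\tfrac14.\qquad∎$$

**Proof of Lemma 1.** Split the stream into $m$ windows of $n+1$ applicants, so that $H=m(n+1)$. We let $n\to\infty$. All estimates are uniform in the input and in $f$, with constants depending only on $m$, $W$ and $\mu$.

*Step 1: one window.* Let $a_1,\dots,a_{n+1}$ be the attributes in the window, and let $e_a$ be the unit vectors of $\mathbb R^{\mathcal A}$. For $1\le i\le n$, define
$$D_i=\sum_{l\le i}(e_{a_l}-\mu),\qquad M_i=\max_{l\le i}\|D_l\|_1,\qquad \theta_i=\frac{1-n^{-1/8}}{n}\exp\Big(-\frac{M_{i-1}}{n^{3/4}}\Big),$$
with $D_0=0$ and $M_0=0$. Put $\Theta=\sum_{i\le n}\theta_i$, so that $1-\Theta\ge n^{-1/8}$.

A *weight* is a function $w:\mathcal A\to[0,4W^2]$ with $\sum_a\mu(a)w(a)=1$. Given a weight, select applicant $i\le n$ with probability $\theta_iw(a_i)$, and call this a *regular* selection. Otherwise make the *fallback* selection of applicant $n+1$, which has probability
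$$F(\mathbf a,w)=1-\sum_{i\le n}\theta_iw(a_i).$$
Everyone else in the window is rejected.

We check that $F$ is positive and insensitive to both arguments. Set $\theta_{n+1}=0$. The $\theta_i$ are nonincreasing, and $0\le M_i-M_{i-1}\le2$. Summing by parts twice gives, for large $n$,
$$\begin{aligned}\Big\|\sum_{i\le n}\theta_i(D_i-D_{i-1})\Big\|_1&\le\sum_{i\le n}(\theta_i-\theta_{i+1})M_i=\sum_{i\le n}\theta_i(M_i-M_{i-1})\\&\le\frac3n\int_0^\infty e^{-z/n^{3/4}}\,dz=3n^{-1/4}.\end{aligned}$$
Since $\langle w,D_i-D_{i-1}\rangle=w(a_i)-1$, it follows that
$$F(\mathbf a,w)=1-\Theta+O(n^{-1/4})>0.$$
Changing one attribute changes each $M_i$ by at most 2. It therefore changes each $\theta_i$ by a factor $1+O(n^{-3/4})$, and it changes $\Theta$ by $O(n^{-3/4})$. Because $1-\Theta\ge n^{-1/8}$, we obtain
$$\frac{F(\mathbf a,w)}{F(\mathbf a',w')}=1+O(n^{-1/8}) \tag{8}$$
whenever $\mathbf a,\mathbf a'$ are equal or neighbors, for *any* two weights $w,w'$.

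The rule is sequential: draw one uniform number in $[0,1]$ and select the first $i$ at which $\sum_{l\le i}\theta_lw(a_l)$ exceeds it.

For i.i.d. attributes, let $\rho=\mathbb E\Theta$, which does not depend on $w$. Doob's maximal inequality gives $\mathbb EM_n=O(\sqrt n)$, so
$$1\ge\rho\ge(1-n^{-1/8})\big(1-n^{-3/4}\,\mathbb EM_n\big)\to1.$$
Each $\theta_i$ depends only on attributes before $i$, and $F$ does not depend on $a_{n+1}$. Hence
$$\Pr\{\text{regular, attribute }a\}=\rho\,\mu(a)w(a),\qquad\Pr\{\text{fallback, attribute }a\}=(1-\rho)\mu(a). \tag{9}$$

*Step 2: choosing the weights.* Let $U_\rho$ be the operator on functions on $\mathcal A^m$ that applies $\rho I+(1-\rho)\mathbb E_\mu$ in each coordinate. Its inverse is $U_{1/\rho}$. Put $g=U_{1/\rho}f$. Then $g$ has mean one and $g/f\to1$ uniformly, so $1/(2W)\le g\le2W$ for large $n$. Extend $g$ to $(\mathcal A\cup\{*\})^m$ by averaging each starred coordinate under $\mu$.

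After window $j$, record $\bar c_j=C_j$ if the selection was regular, and $\bar c_j=*$ otherwise. In window $j$, use the weight
$$w_j(a)=\frac{g(\bar c_1,\dots,\bar c_{j-1},a,*,\dots,*)}{g(\bar c_1,\dots,\bar c_{j-1},*,*,\dots,*)}.$$
The product of $w_j(C_j)$ over the regular windows telescopes to $g(\bar c)$. By (9), the probability that the cohort is $c$ and the set of regular windows is $J$ equals
$$\rho^{|J|}(1-\rho)^{m-|J|}\,g(\bar c)\,\mu^m(c).$$
Summing over $J$ gives $(U_\rho g)(c)\,\mu^m(c)=f(c)\mu^m(c)$.

*Step 3: the likelihoods.* Unless $t$ has one index in each window, all likelihoods vanish. Otherwise $t$ determines $J$, and
$$L^f_t(\mathbf a)=g(\bar c)\prod_{j\in J}\theta^{(j)}\prod_{j\notin J}F(\mathbf a^{(j)},w_j).$$
Here $\mathbf a^{(j)}$ is the content of window $j$, and $\theta^{(j)}$ is the value of $\theta_i$ at its selected applicant.

Change one entry of $\mathbf a$. Averaging preserves ratio bounds, so $g(\bar c)$ changes by a factor of at most $e^{\operatorname{Lip}(g)}=e^{\operatorname{Lip}(f)+o(1)}$. Each of the other $m$ factors changes by $1+o(1)$, where (8) covers any change in the weights. This proves (3) for large $n$.

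Now fix $\mathbf a$ and compare $f$ with $f'$. The first factors have ratio at most $(1+o(1))\max_cf(c)/f'(c)$, the factors $\theta^{(j)}$ coincide, and (8) covers the rest. This proves (4). ∎

**Proof of Theorem 2.** Let $\mathbf A^{t\leftarrow c}$ be the i.i.d. attribute sequence with its entries at $t_1,\dots,t_m$ replaced by $c$. By independence,
$$\Pr\{C=c\}=\mu^m(c)f(c),\qquad f(c)=\sum_t\mathbb E\,L_t(\mathbf A^{t\leftarrow c}). \tag{10}$$
Applying (2) to each term gives $f(c)\le e^\epsilon f(c')$ for neighbors $c,c'$. Since $f$ has mean one, it is positive. The argument does not use the order of the decisions, so part 1 follows. For part 2, apply Lemma 1 with $\eta=\epsilon-\operatorname{Lip}(f)$ and a sufficiently large $W$. ∎

**Proof of Theorem 3.** For $0\le x<x'\le m$, the ratio $P_{x'}(n)/P_x(n)$ is nondecreasing in $n$ and not constant. The mean of $P_x$ is therefore strictly increasing in $x$. It is continuous, and it equals $m\pi_-$ at $x=0$ and $m\pi_+$ at $x=m$. So exactly one $x\in(0,m)$ gives mean $\pi m$.

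*Lower bound.* Take an $\epsilon$-private ES procedure with cohort density $f$. The distribution of $N$ is $P(n)=B_{m,p}(n)\bar f(n)$, where $\bar f(n)$ is the average of $f$ over cohorts with $n$ ones. Flipping a uniformly chosen zero in a uniform cohort with $n$ ones gives a uniform cohort with $n+1$ ones. By Theorem 2,
$$e^{-\epsilon}\le\bar f(n+1)/\bar f(n)\le e^\epsilon.$$
Hence $P(n)/P_x(n)\propto\bar f(n)e^{\epsilon|n-x|}$ is nonincreasing on $n\le\lfloor x\rfloor$ and nondecreasing on $n\ge\lceil x\rceil$. It follows that $I=\{n:P(n)<P_x(n)\}$ is an interval of integers.

If $I$ is empty, then $P=P_x$. Otherwise, let $\Lambda$ be the affine function that agrees with $\Phi$ at the endpoints of $I$, or a supporting line if $I$ is a single point. Then $\Phi\le\Lambda$ on $I$, and $\Phi\ge\Lambda$ at the other integers. Since $P$ and $P_x$ have the same mass and mean,
$$\mathbb E\Phi(N)-\mathbb E\Phi(N^*)=\sum_n\big(\Phi(n)-\Lambda(n)\big)\big(P(n)-P_x(n)\big)\ge0.$$

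*Upper bound.* For $\epsilon'\in(\lambda,\epsilon)$, let $x'$ be the pivot that gives mean $\pi m$ at level $\epsilon'$. Theorem 2 realizes the density proportional to $\exp(-\epsilon'|\sum_jc_j-x'|)$. This cohort is exchangeable and has mean count $\pi m$, so (1) holds. As $\epsilon'\uparrow\epsilon$, continuity and uniqueness give $x'\to x$, and the distribution of $N$ tends to $P_x$.

*Asymptotics.* By Lemma 2 and (7), for large $m$ the pivots $\pi m\pm(|d|+2)$ give means on opposite sides of $\pi m$. Hence $|x-\pi m|\le|d|+2$. Lemma 2 then shows that $P_x$ and $\phi_x$ differ by $o(1)$ in mean, variance and total variation. In particular, $\nu(x)=\pi m+o(1)$. The remark after (7) completes the proof. ∎

**Proof of Proposition 1.** Here $x=1$ by symmetry. Suppose such a procedure exists, and write $\sigma_i=2a_i-1$. The distribution of $N$, together with (1), forces the cohort density to be
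$$f(c)=1-\gamma(2c_1-1)(2c_2-1),\qquad\gamma=\tanh(\epsilon/2).$$
Every two neighboring cohorts have ratio exactly $e^{\pm\epsilon}$. So (2) must be tight in every term of (10), for all values of the finitely many other attributes on which that term depends. Thus
$$L_t(\mathbf a)=(1-\gamma\sigma_{t_1}\sigma_{t_2})\,b_t,$$
where $b_t\ge0$ depends only on the attributes $a_i$ with $i<t_2$ and $i\ne t_1$.

Fix $t_1$ and the attributes before it. For either value of $\sigma_{t_1}$ and almost every continuation, $\sum_{t_2}L_t(\mathbf a)$ equals $\Pr\{T_1=t_1\mid\mathbf a\}$, which does not depend on the continuation. Adding and subtracting these two identities shows that $\sum_{t_2}b_t$ and $\sum_{t_2}b_t\sigma_{t_2}$ are almost surely finite constants. The partial sums of the second series form a bounded martingale with a constant limit, so all its increments vanish. Hence every $b_t$ is zero and the procedure never fills both positions, a contradiction. ∎

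**Proof of Theorem 4.** *Lower bound.* Let $r_i=\Pr\{T_m\ge i\}$ and $h_{i,a}=\Pr\{i\text{ is selected}\mid A_i=a\}$. The event $\{T_m\ge i\}$ is independent of $A_i$. Applying privacy to the event that $i$ is reached and rejected gives $r_i-h_{i,0}\le e^\epsilon(r_i-h_{i,1})$, that is,
$$(e^\epsilon-1)r_i\ge e^\epsilon h_{i,1}-h_{i,0}.$$
By (1), $\sum_ih_{i,a}=m\omega_a$. Summing over $i$ gives $\mathbb ET_m\ge\tau^*m$.

*Upper bound.* We analyze the algorithm of Section 4.3 with $\epsilon'$ and $\tau$ fixed. In Steps 1–4, the symbols $\phi,\nu,d,Q,Z$ and $N^\circ$ refer to level $\epsilon'$. The pivot ranges over $|x-\pi m|\le|d|+2$. Asymptotic estimates are for $\ell\to\infty$, uniformly in $m\ge2\ell$ and in $x$. For large $\ell$, every possible value of $y=x-\tilde K$ satisfies $|y-\pi\ell|\le2\ell^{3/4}$, so Lemma 2 applies.

*Step 1: the algorithm is well defined.* We always have $|\pi_s-\pi|\le2\delta$, so $\alpha_a=\omega_a/\tau+O(\delta)$. Since $\tau>\tau^*\ge\omega_1\ge\omega_0$, we have $1\le(\tau-\omega_0)/(\tau-\omega_1)<e^\epsilon$. For large $\ell$, therefore,
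$$0<\alpha_a<1,\qquad\Big|\ln\frac{1-\alpha_0}{1-\alpha_1}\Big|\le\epsilon,\qquad\ln\frac{\alpha_1}{\alpha_0}=\lambda+o(1). \tag{11}$$
Also, $\operatorname{Lip}(f_y)\le\epsilon'$ and $e^{-\epsilon'\ell}\le f_y\le e^{\epsilon'\ell}$, so Lemma 1 applies with a horizon $H$ that does not depend on $m$. The algorithm stops almost surely on every input. On the i.i.d. stream, each applicant before the final stage is accepted with probability $1/\tau$. Hence
$$\mathbb ET_m\le\tau m+H. \tag{12}$$

*Step 2: privacy.* With $n=\sum_jc_j$, the density in the final stage is
$$f_y(c)=\frac{Q_{\ell,y}(n)}{B_{\ell,p}(n)}=\frac{\omega_0^\ell\,e^{\lambda n}\,\phi_y(n)}{Z_\ell(y)}.$$
By (6) and Lemma 2,
$$-\lambda-\epsilon'-o(1)\le\ln\frac{f_{y-1}(c)}{f_y(c)}\le-\lambda+\epsilon'+o(1). \tag{13}$$
By (4), applied in both directions, the same bounds hold for the log-ratio of the corresponding likelihoods of the final stage.

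We show that even the enlarged output $(T,\hat S_k,\dots,\hat S_1)$ is private. Fix a possible value of it. This fixes every $\pi_s$ and the stage in which each applicant arrives. Its density given $\mathbf a$ is the product of the Laplace densities, one factor $\alpha_{a_i}$ or $1-\alpha_{a_i}$ for each applicant before the final stage, and the likelihood of the final stage. Change one $a_i$ from 0 to 1. There are three cases.

- Applicant $i$ arrives in the final stage or later. Only the last factor can change, and by (3) its logarithm changes by at most $\epsilon'+1/\ell$ in absolute value.

- Applicant $i$ is rejected earlier. No count changes, so only $i$'s own factor changes, and (11) bounds the change in its logarithm by $\epsilon$.

- Applicant $i$ is selected earlier. The logarithm of $i$'s own factor changes by $\lambda+o(1)$. The Laplace densities contribute at most $\sum_sn_s^{-1/2}\le4\ell^{-1/2}$ in absolute value. The count $K$ increases by one, so $y$ either stays fixed or becomes $y-1$. In the first case the total change is $\lambda+o(1)$. In the second case, by (13), it lies between $-\epsilon'-o(1)$ and $\epsilon'+o(1)$.

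Since $0\le\lambda<\epsilon'<\epsilon$, all changes are at most $\epsilon$ in absolute value for large $\ell$. Integrating out the noisy counts gives (2).

*Step 3: the early stages.* Given the past and $\hat S_s$, the hires of stage $s$ are independent Bernoulli variables with mean $\pi_s$. Since $\mathbb E\pi_s=\pi$, the first $m-\ell$ positions satisfy (1), and $\mathbb E\hat S_s=0$.

Let $\zeta_s$ be the number of group 1 hires in stage $s$ minus $n_s\pi_s$. Put $\Delta_s=\hat S_s-\Gamma_s$ and $S_0=K-\pi(m-\ell)$. Because $\mathbb E\Gamma_s=-\mathbb E\Delta_s$,
$$S_{s-1}=S_s-(\Gamma_s-\mathbb E\Gamma_s)+\zeta_s=\zeta_s-\xi_s+(\Delta_s-\mathbb E\Delta_s). \tag{14}$$
Set all variables with index $k+1$ to zero. Since $|\Delta_s|=(|S_s+\xi_s|-\delta n_s)_+$, equation (14) gives
$$|\Delta_s|\le|\Delta_{s+1}-\mathbb E\Delta_{s+1}|+\big(|\zeta_{s+1}-\xi_{s+1}+\xi_s|-\delta n_s\big)_+.$$
The variables $\zeta_{s+1}$, $\xi_{s+1}$ and $\xi_s$ have $L^8$ norms $O(\sqrt{n_s})$. Indeed, the first is conditionally a centered binomial, the others are Laplace, and $n_{s+1}\le6n_s$. We now use $(|z|-b)_+\le z^4/b^3$ and the fact that centering does not increase the $L^2$ norm. This gives
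$$\|\Delta_s\|_2\le\|\Delta_{s+1}\|_2+O(\delta^{-3}n_s^{-1}).$$
Summing the geometric series yields $\|\Delta_1\|_2=O(\ell^{-5/8})$.

Finally, $|K-\tilde K|\le(|S_0|-\ell^{3/4}+1)_+$. Apply (14) with $s=1$, and use the same elementary inequality with $b=\ell^{3/4}-1$. We get
$$\|K-\tilde K\|_2\le\|\Delta_1\|_2+O(\ell^2/\ell^{9/4})=o(1). \tag{15}$$
Since $K-\tilde K$ is an integer, also $\Pr\{K\ne\tilde K\}=o(1)$.

*Step 4: the final stage.* This stage starts at a stopping time, so it sees a fresh i.i.d. stream. Given the past, its hires are exchangeable, and their count $N-K$ has distribution $Q_{\ell,x-\tilde K}$. Shifting $\phi_{x-\tilde K}$ by the integer $\tilde K$ gives $\phi_x$. By Lemma 2, the distribution of $\tilde K+(N-K)$ therefore differs from $\phi_x$ by $o(1)$ in mean, variance and total variation. By (15), so does the distribution of $N$.

In particular, $\mathbb EN=\nu(x)+o(1)$. The distribution of $K$ does not depend on $x$, so $\mathbb EN$ is continuous in $x$. By (7), it lies on opposite sides of $\pi m$ at the two pivots $\pi m\pm(|d|+2)$. Choose $x$ between them so that $\mathbb EN=\pi m$ exactly. Then $\mathbb E(N-K)=\pi\ell$, and exchangeability gives (1) for the last $\ell$ positions. Moreover, $\nu(x)=\pi m+o(1)$. By the remark after (7), $N$ differs from $N^\circ$ by $o(1)$ in variance and in total variation.

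*Step 5: choosing the parameters.* As $\epsilon'\uparrow\epsilon$, the distribution of $N^\circ$ at level $\epsilon'$ tends to that at level $\epsilon$, in variance and in total variation. The convergence is uniform in $m$, because $d$ and the two geometric distributions are continuous in the level and rounding is Lipschitz.

Given $\gamma>0$, take $\tau=\tau^*+\gamma/2$, then $\epsilon'$ close enough to $\epsilon$, and then $\ell$ large enough. By (12), Steps 2–4 and Theorem 3, for all sufficiently large $m$ we obtain an $\epsilon$-private procedure with perfect ES such that
$$\mathbb ET_m\le(\tau^*+\gamma)m,\qquad|\operatorname{Var}N-V_m|\le\gamma,\qquad d_{\rm TV}(N,N^*)\le\gamma.$$
Letting $\gamma$ tend to zero slowly enough as $m\to\infty$ completes the proof. ∎
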